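\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\par\noindent\emph{Proof.}\enspace}{\hfill$\square$\par\medbreak}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}

\title{Triple Morris Games and Domino Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Savani and von Stengel (2016) proved that their $m\times 3m$ ``triple Morris games'', defined for even $m$, require exponentially many steps both of the Lemke--Howson algorithm and of support enumeration in random order. Their proof relies on the recursive analysis of pivoting paths by Morris (1994). We give a short self-contained proof of the same bounds in which no pivoting step is ever computed. A parity argument identifies the almost completely labeled vertices of Morris's polytope with domino tilings of a strip. These vertices cannot form a cycle, so the path visits all of them, and its length is found by counting tilings. The same parity argument determines the Nash equilibria.
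\end{abstract}

\section{Introduction}

A Nash equilibrium of a bimatrix game can be computed by two basic methods. The algorithm of Lemke and Howson (1964), LH for short, follows a path of edges in a product of two polytopes, starting with a freely chosen pure strategy. Support enumeration tries out the sets of pure strategies that the players may use with positive probability.

Savani and von Stengel (2006) found games for which both methods take exponential time. Earlier, Morris (1994) had labeled the facets of a single dual cyclic polytope so that all its ``Lemke paths'' are exponentially long, and McLennan and Tourky (2010) showed how this polytope yields square games with long LH paths. Savani and von Stengel (2016, Theorem~11), following Savani (2006, Section~3.8), extended these to the $m\times3m$ \emph{triple Morris games}, for even~$m$. In such a game, every LH path from the origin has $\Omega((1+\sqrt2)^{m/4})$ steps, and trying supports of size $m\times m$ in random order takes $\Theta((27/(4\sqrt3))^m/\sqrt m)$ tests on average.

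The difficult part of that theorem is the path length, which Savani and von Stengel cite from Morris. As they outline the argument, the path for missing label~1 is decomposed into paths in dimensions $m-2$ and $m-4$, and the paths for the other labels are assembled from paths of this kind. They then match LH paths with Lemke paths by a case analysis of the pivoting steps.

This paper proves the theorem (Theorem~\ref{t-main} below) without determining the order in which any path visits its vertices. We show that a Lemke path on Morris's polytope contains \emph{every} vertex that has the required labels. It then suffices to count these vertices, which is done for all missing labels at once. The recursive description of the paths is not needed, nor is the case analysis of LH steps. Apart from basic facts on simple polytopes and Stirling's formula, we use only Gale's evenness condition and the standard description of the LH algorithm.

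The games and the bounds are due to the authors named above. The short arguments that we retain from them are credited where they occur, and are given in full. Our dominoes are the matched edges of Casetti, Merschen, and von Stengel (2010); see also Merschen (2012) and V\'egh and von Stengel (2015), who study Morris's construction in terms of matchings. In a related setting, Bria\'nski and Szady (2019) obtain the running time of Thomason's algorithm for a second Hamiltonian cycle by counting words that encode the visited states, after establishing the order of these visits.

Section~\ref{s-games} defines the games and reduces LH paths to Lemke paths on Morris's polytope. Section~\ref{s-count} contains the counting argument and the main theorem.

\section{Games from labeled polytopes}
\label{s-games}

In Section~\ref{s-gale} we recall dual cyclic polytopes and their Lemke paths. In Section~\ref{s-triple} we define triple Morris games and compare the lengths of the different paths. Throughout, $m=2d$ is a positive even integer, and $[n]=\{1,\ldots,n\}$.

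\subsection{Gale sets and Lemke paths}
\label{s-gale}

Let $f>m$, and place the \emph{positions} $1,\ldots,f$ around a circle. A \emph{domino} is a pair of neighboring positions. A \emph{Gale set} is a union of $d$ disjoint dominoes, for example $[m]$. It determines its dominoes because it is not the whole circle. The \emph{dual cyclic polytope} $C^m_f$ is a simple polytope of dimension $m$ with facets $1,\ldots,f$. By the evenness condition of Gale (1963), a set of facets is the set of all facets through some vertex if and only if it is a Gale set. We identify each vertex and each edge with the set of facets that contain it.

A string $\lambda=\lambda(1)\cdots\lambda(f)$ that begins with $12\cdots m$ gives each position, and thus each facet, a \emph{label} in $[m]$. Fix a label $k$, called the \emph{missing label}. The graph $G_k$ consists of those vertices and edges of $C^m_f$ that have all labels in $[m]-\{k\}$. We call its vertices \emph{nodes}.

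An edge at a vertex is obtained by omitting one of the $m$ positions of that vertex. Hence, there are two kinds of nodes. A \emph{completely labeled} node has all $m$ labels. It has one edge in $G_k$, which omits the position with label~$k$. Any other node lacks $k$ and has one \emph{duplicate} label. It has two edges in $G_k$, which omit one or the other position with that label. So $G_k$ is a disjoint union of paths and cycles, and the paths end at the completely labeled nodes. The path that starts at $[m]$ is the \emph{Lemke path} for missing label~$k$.

\subsection{Triple Morris games and their Lemke--Howson paths}
\label{s-triple}

Let $\iota=12\cdots m$. Let $\tau$ be obtained from $\iota$ by exchanging $2i$ and $2i+1$ for $1\le i<d$, and let $\sigma$ be $\tau$ written backwards. For $m=6$, we have $\tau=132546$ and $\sigma=645231$. The \emph{Morris string} is $\iota\sigma$, and the \emph{triple Morris string} is $\iota\sigma\tau\sigma$.

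Let $\lambda$ be the triple Morris string. The \emph{triple Morris game} has $m\times3m$ payoff matrices $A$ and $B$ and best-response polytopes
\[
P=\{x\in\reals^m\mid x\ge\zero,\ B\T x\le\one\},
\qquad
Q=\{y\in\reals^{3m}\mid Ay\le\one,\ y\ge\zero\}.
\]
Here $B$ is chosen so that $P$ is $C^m_{4m}$, with the facets in the order of the inequalities; this is achieved by using the slacks of the first $m$ facets as coordinates. Column $j$ of $A$ is the unit vector with its 1 in row $\lambda(m+j)$. So $Q$ is a product of $m$ tetrahedra, hence also simple with $4m$ facets, and the game is nondegenerate.

Number the pure strategies $1,\ldots,4m$, rows first. A pair $(x,y)$ in $P\times Q$ \emph{covers} strategy $s$ if the $s$th inequality is tight for $x$ in $P$ or for $y$ in~$Q$. We use the following standard description (see von Stengel 2002). The Nash equilibria are, up to scaling, the pairs other than $(\zero,\zero)$ that cover all strategies. Such a pair has $x\ne\zero$, because $x=\zero$ would force $y=\zero$. The \emph{LH path} for strategy $s$ leads along edges of $P\times Q$ from $(\zero,\zero)$ to an equilibrium, without repeating a vertex, and all its points cover all strategies other than~$s$. Each edge is one \emph{pivoting step}.

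The two polytopes are linked by the following observation, for any label~$i$:
\begin{equation}
\label{link}
\parbox{0.85\textwidth}{If $(x,y)$ covers all strategies $s$ with $\lambda(s)=i$, then $x$ lies on a facet with label~$i$.}
\end{equation}
This is clear if $x_i=0$. Otherwise $(Ay)_i=1$, so $y_j>0$ for some $j$ with $\lambda(m+j)=i$, and then $(B\T x)_j=1$. This is the argument used for equilibria by Savani and von Stengel (2016, Proposition~1), in a result that goes back to Balthasar (2009). We apply it along the whole path.

\begin{proposition}
\label{p-lh}
Let $s\in[4m]$, and let $N$ be the number of nodes of the Lemke path for missing label $k=\lambda(s)$ and the triple Morris string. Then the LH path for strategy $s$ has at least $N$ and at most $2N$ vertices.
\end{proposition}

\begin{proof}
By (\ref{link}), as $(x,y)$ moves along the LH path, $x$ stays on the graph $G_k$. It starts at $\zero$, which is the node $[m]$, and stops at a different completely labeled node. So it walks from one end of the Lemke path to the other, and visits exactly the $N$ nodes of that path.

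For a given vertex $x$, which lies on $m$ facets, $y$ must lie on at least $3m-1$ prescribed facets of~$Q$. At most two vertices of $Q$ do so.
\end{proof}

The second part of this proof is from Savani (2006, Lemma~2.3). The next statement is Proposition~7 of Savani and von Stengel (2016).

\begin{proposition}
\label{p-fold}
For every missing label $k$, the Lemke paths for the Morris string and for the triple Morris string have the same length.
\end{proposition}

\begin{proof}
Let $\alpha<\beta$ be the positions of $k$ in the two copies of $\sigma$ in $\iota\sigma\tau\sigma$. No node of the Lemke path contains $\alpha$ or $\beta$, except that the last node may contain one of them. A position that enters in a step forms a domino with a position of the preceding node. By induction, no node has a position strictly between $\alpha$ and~$\beta$. Delete these positions and merge $\alpha$ with~$\beta$. The string becomes $\iota\sigma$, and the positions used by the path keep their labels and their dominoes. The path thus becomes a path in the graph $G_k$ for $\iota\sigma$ from $[m]$ to another completely labeled node, which is the Lemke path.
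\end{proof}

\section{Hardness by counting}
\label{s-count}

In Section~\ref{s-bars} we arrange the positions in an array from which the completely labeled Gale sets can be read off. In Section~\ref{s-tile} we describe the remaining nodes of $G_k$ for the Morris string, and show that they all lie on the Lemke path. The main theorem follows in Section~\ref{s-main}.

\subsection{Completely labeled Gale sets}
\label{s-bars}

Write the label string in lines of length $m$, alternately from left to right and from right to left. Read from the left, the top line is $\iota$, and each of the $t$ lower lines is $\tau$, where $t=1$ for the Morris string and $t=3$ for the triple Morris string. For $m=10$ and $t=1$, the array is
\begin{equation}
\label{array}
\begin{array}{c|cc|cc|cc|cc|c}
1&2&3&4&5&6&7&8&9&10\\
1&3&2&5&4&7&6&9&8&10
\end{array}
\end{equation}
For $1\le b\le d$, \emph{bar} $b$ is drawn after column $2b-1$. The bars cut the array into \emph{blocks} $0,\ldots,d$, and label $i$ occurs only in block $\lfloor i/2\rfloor$. Dominoes are horizontal, except for those that join two lines, which lie in the first or last column.

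A domino across bar $b$ has, in block $b<d$, label $2b$ if it is in the top line and label $2b+1$ otherwise. For a domino across bar $b+1$ it is the other way round. Hence:
\begin{equation}
\label{line}
\parbox{0.85\textwidth}{Two dominoes across consecutive bars share a label if and only if exactly one of them is in the top line.}
\end{equation}

\begin{proposition}
\label{p-cl}
For the Morris string $(t=1)$ and the triple Morris string $(t=3)$, there are exactly $t^d$ completely labeled Gale sets other than $[m]$. All of them are disjoint from $[m]$.
\end{proposition}

\begin{proof}
A completely labeled set has an odd number of positions to the left of each bar, so one of its dominoes crosses that bar. There are $d$ bars and $d$ dominoes, so the set consists of one domino across each bar. By (\ref{line}), such dominoes have distinct labels if and only if all are in the top line, which gives $[m]$, or all are in lower lines, which leaves $t$ choices per bar.
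\end{proof}

\subsection{Tilings and Lemke paths}
\label{s-tile}

In this subsection we consider only the Morris string, so the array has two lines. A \emph{chain} is a set of dominoes in one line that cross consecutive bars. A \emph{tile} is either one domino inside a block, or the pair of dominoes across one bar. In each block that it meets, a tile has two positions, and these show all labels of the block. A \emph{tiling} of some consecutive blocks is a set of tiles such that each of these blocks meets exactly one tile, and the other blocks meet none.

As an example, the following positions in (\ref{array}) form a node with missing label~2 and duplicate label~8:
\[
\begin{array}{c|cc|cc|cc|cc|c}
\cdot&\cdot&\cdot&\cdot&5&6&\cdot&8&9&\cdot\\
1&3&\cdot&\cdot&4&7&\cdot&\cdot&8&10
\end{array}
\]
It has a chain at each end, here of one domino each, and two tiles between them. We show that every node with a duplicate label has such a form. The tilings are counted by the numbers $1,1,3,7,17,\ldots$ defined by
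\begin{equation}
\label{rec}
c_0=c_1=1,\qquad c_r=2c_{r-1}+c_{r-2}\quad(r\ge2).
\end{equation}

\begin{proposition}
\label{p-tile}
Let $h$ and $k$ be distinct labels, and $r=|\lfloor h/2\rfloor-\lfloor k/2\rfloor|$. For the Morris string, $G_k$ has exactly $c_r$ nodes with duplicate label~$h$. Any two of them differ in a position whose label is strictly between $h$ and~$k$.
\end{proposition}

\begin{proof}
The array is unchanged if we reflect it from left to right and replace each label $i$ by $m+1-i$. So assume $k<h$, and let $p\le q$ be the blocks of $k$ and $h$, where $r=q-p$.

Let $S$ be a node with duplicate label $h$. To the left of bar $b$, it has $2b-2$ positions if $p<b\le q$, and $2b-1$ positions otherwise. By parity, $S$ has both or neither of the two dominoes across bar $b$ in the first case, and exactly one in the second. Only block $q$ has a repeated label. So by (\ref{line}), the dominoes of $S$ across bars $1,\ldots,p$ form a \emph{left chain} (absent if $p=0$), and those across bars $q+1,\ldots,d$ form a \emph{right chain} (absent if $q=d$). The other dominoes of $S$ form tiles. Apart from the chains, $S$ has two positions in each of the blocks $p+1,\ldots,q$ and none elsewhere, so these tiles are a tiling of blocks $p+1,\ldots,q$.

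In block $p$, the left chain has the label other than~$k$. In block $q$, the right chain has label $h$, because the other label of that block is either $k$ or is supplied by a tile. This fixes the lines of the two chains, so they do not depend on~$S$. Conversely, these chains, together with any tiling of blocks $p+1,\ldots,q$ that is disjoint from the right chain, form a node with duplicate label~$h$.

Build such a tiling from left to right. If the first untiled block is not $q$, there are three options: its top domino, its bottom domino, or the pair across the next bar, which also tiles the next block. None of these overlaps the right chain. If the first untiled block is $q$, there is one option, because block $d$ contains only one domino, and for $q<d$ the right chain overlaps exactly one of the two dominoes in block~$q$. So the number of tilings satisfies (\ref{rec}).

Finally, the three options occupy different pairs of positions in the block where the choice is made. So two different tilings differ in a position of a block strictly between $p$ and $q$, where all labels are strictly between $k$ and~$h$.
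\end{proof}

The second assertion of Proposition~\ref{p-tile} rules out cycles.

\begin{theorem}
\label{t-all}
For the Morris string and any missing label $k$, the Lemke path contains all nodes of $G_k$. Their number is
\begin{equation}
\label{Nk}
N_k=2+\sum_{h\in[m]-\{k\}}c_{\,|\lfloor h/2\rfloor-\lfloor k/2\rfloor|}\,.
\end{equation}
\end{theorem}

\begin{proof}
Suppose $G_k$ has a cycle. Each of its nodes has a duplicate label, and each of its edges has exactly one position with label $i$, for every $i\ne k$. When we pass through a node from one edge to the next, this position changes if and only if $i$ is the duplicate label of the node.

Among the duplicate labels that occur on the cycle, choose $h$ with $|h-k|$ minimal. In one round of the cycle, the position with label $h$ changes and has to change back. So two different nodes of the cycle have duplicate label~$h$. The labels strictly between $h$ and $k$ are never duplicate on the cycle, so they have the same positions in these two nodes. This contradicts Proposition~\ref{p-tile}.

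So $G_k$ has no cycle. By Proposition~\ref{p-cl}, it has exactly two completely labeled nodes, and is therefore a single path. Proposition~\ref{p-tile} counts the other nodes.
\end{proof}

For example, if $m=6$, then $N_1=2+(1+1+3+3+7)=17$ and $N_4=2+(3+1+1+1+1)=9$.

\subsection{Running times}
\label{s-main}

As in Savani and von Stengel (2016), time is measured by the number of pivoting steps or of tested supports. The expectation in part~(b) is computed as in their Proposition~10.

\begin{theorem}
\label{t-main}
Consider the $m\times3m$ triple Morris game, for even~$m$.
\begin{itemize}
\item[\rm(a)]
The LH path for any strategy $s$ has $\Theta((1+\sqrt2)^{R})$ steps, where $R=\max\{p,\,m/2-p\}$ and $p=\lfloor\lambda(s)/2\rfloor$, with constants independent of $m$ and~$s$. In particular, the shortest of these paths has $\Theta((1+\sqrt2)^{m/4})$ steps.
\item[\rm(b)]
If the supports of size $m\times m$ are tested in uniformly random order, then the expected number of tests until an equilibrium is found is
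\[
\frac{\binom{3m}{m}+1}{3^{m/2}+1}
=\Theta\left(\Bigl(\frac{27}{4\sqrt3}\Bigr)^{m}\frac1{\sqrt m}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $k=\lambda(s)$. By Propositions \ref{p-lh} and~\ref{p-fold} and Theorem~\ref{t-all}, the LH path has between $N_k-1$ and $2N_k-1$ steps. In (\ref{Nk}), the largest index is $R$, attained for $h=1$ or $h=m$, and no index occurs more than four times. Hence,
\[
2+c_R\le N_k\le 2+4(c_0+\cdots+c_R).
\]
By (\ref{rec}), $c_r=\frac12\bigl((1+\sqrt2)^r+(1-\sqrt2)^r\bigr)$, so $N_k=\Theta((1+\sqrt2)^R)$. The minimum of $R$ over all strategies is $\lceil m/4\rceil$.

(b) Let $(x,y)\ne(\zero,\zero)$ cover all strategies. Then $x\ne\zero$, so by (\ref{link}), $x$ is the vertex given by one of the $3^d$ sets $S$ in Proposition~\ref{p-cl}. Since $S$ is disjoint from $[m]$, all components of $x$ are positive. For such an $x$, covering all strategies means that $Ay=\one$ and that $y_j=0$ whenever $m+j\notin S$. Because $S$ has each label once, this has exactly one solution $y$, with $y_j=1$ for $m+j\in S$. So exactly $E=3^d$ of the $U=\binom{3m}m$ supports of size $m\times m$ give an equilibrium.

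Each of the other $U-E$ supports comes before all these $E$ supports with probability $1/(E+1)$. The expected number of tests is therefore $1+(U-E)/(E+1)=(U+1)/(E+1)$. By Stirling's formula, $U=\Theta((27/4)^m/\sqrt m)$, which completes the proof.
\end{proof}

\section*{References}
\begingroup
\small
\frenchspacing
\parindent=-2em \advance\leftskip by2em
\parskip=.4ex
\noindent\hskip-2em
Balthasar, A. V. (2009), \textit{Geometry and Equilibria in Bimatrix Games}, PhD Thesis, London School of Economics.

Bria\'nski, M., and A. Szady (2019), ``A short note on graphs with long Thomason chains,'' arXiv:1903.02515.

Casetti, M. M., J. Merschen, and B. von Stengel (2010), ``Finding Gale strings,'' \textit{Electronic Notes in Discrete Mathematics} 36, 1065--1072.

Gale, D. (1963), ``Neighborly and cyclic polytopes,'' V. Klee, ed., \textit{Convexity, Proc. Symposia in Pure Mathematics, Vol.~7}, 225--232, Providence: American Mathematical Society.

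Lemke, C. E., and J. T. Howson, Jr. (1964), ``Equilibrium points of bimatrix games,'' \textit{Journal of the Society for Industrial and Applied Mathematics} 12, 413--423.

McLennan, A., and R. Tourky (2010), ``Imitation games and computation,'' \textit{Games and Economic Behavior} 70, 4--11.

Merschen, J. (2012), \textit{Nash Equilibria, Gale Strings, and Perfect Matchings}, PhD Thesis, London School of Economics.

Morris, W. D., Jr. (1994), ``Lemke paths on simple polytopes,'' \textit{Mathematics of Operations Research} 19, 780--789.

Savani, R. (2006), \textit{Finding Nash Equilibria of Bimatrix Games}, PhD Thesis, London School of Economics.

Savani, R., and B. von Stengel (2006), ``Hard-to-solve bimatrix games,'' \textit{Econometrica} 74, 397--429.

Savani, R., and B. von Stengel (2016), ``Unit vector games,'' \textit{International Journal of Economic Theory} 12, 7--27. arXiv:1501.02243.

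V\'egh, L. A., and B. von Stengel (2015), ``Oriented Euler complexes and signed perfect matchings,'' \textit{Mathematical Programming Series B} 150, 153--178.

von Stengel, B. (2002), ``Computing equilibria for two-person games,'' R. J. Aumann and S. Hart, eds., \textit{Handbook of Game Theory, Vol.~3}, 1723--1759, Amsterdam: North-Holland.

\endgroup
\end{document}
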